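# Recovering Survival Curves under Shared Dependent Censoring: 2R Studies for R Hidden Dropout States

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients leave a study for reasons tied to their prognosis, their survival is not identified. Demirel et al. (2024) showed that if a randomized controlled trial (RCT) and an observational study (OS) share the dependent censoring mechanism, equality of their outcome distributions can still be tested. Their signals neither estimate treatment effects nor test equality of effects. We determine how many studies recover the survival curves themselves, without an outcome model, when the shared mechanism has finite order $R$ and every event can be observed. Order $R$ covers $R$ unrecorded reasons for dropout, each with its own unknown time-varying hazards.

For smooth nondegenerate models whose event densities are linearly independent on every interval, $2R$ studies identify all survival curves during follow-up. With fewer studies, no strictly positive model of this kind is identified. Under Hölder smoothness $\beta>2R-1$ and a lower bound on an observable determinant, the minimax sup-norm rate from $2R$ studies is $(\log n/n)^{(\beta-2R+2)/(2\beta+1)}$. For $R=1$, one RCT and one OS give a closed formula. Under a separation condition and product rates for the nuisance estimates, they also give root-$n$ inference for restricted-mean effects and a consistent test that the conditional effects agree.

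## 1 INTRODUCTION

Comparing an OS with an RCT is a standard way to judge whether the OS can be trusted (Hussain et al., 2023; De Bartolomeis et al., 2024; Fawkes et al., 2025). The comparison that matters concerns treatment effects. Trial participants are often healthier than other patients, so outcome distributions can differ even when the OS gets every effect right.

Dropout obstructs this comparison. If it depends on prognosis, a single study only bounds the survival curve (Tsiatis, 1975; Peterson, 1976). Demirel et al. (2024) proposed *global censoring*: dropout may depend on the event time, provided it does so identically across studies. If the studies also have the same outcome distributions, their censoring biases cancel, which gives a valid test. Their Proposition 2 shows that the cancellation can fail when only the means agree. Thus the effects remain unknown, and a rejection need not indicate a biased effect.

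We use the differences between studies to learn the mechanism they share. The mechanism maps each study's density of observed events linearly to its density of dropouts, so each study supplies one input-output pair. The question is how many pairs are needed.

**Our Contributions** We measure the complexity of a mechanism by its order $R$ (Section 3.1). The class is infinite-dimensional for every $R$, and order one already contains independent censoring. Our main result, Theorem 4, shows that the threshold is $2R$ studies for smooth nondegenerate models. Theorem 5 shows that each further hidden state also costs two derivatives in the optimal rate. Section 3.2 treats one RCT and one OS. Table 1 lists the results with their conditions.

| Setting | Main conditions | Conclusion |
|---|---|---|
| 2 studies, order 1 | continuity; positive observed densities; outcome density ratio constant on no interval | explicit survival curves (Theorem 1) |
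| 2 studies, order 1 | also separation, boundedness and nuisance rates | root-$n$ effects and a test of equal effects (Theorems 2, 3) |
| at least $2R$ studies, order $R$ | smooth, nondegenerate, locally independent densities | identified (Theorem 4a) |
| fewer than $2R$ studies, order $R$ | the same, and strictly positive | not identified (Theorem 4b) |
| $2R$ studies, order $R$ | smooth, with Hölder and determinant bounds | minimax rate (Theorem 5) |

*Table 1: All results assume global censoring with observable events (Assumption 1).*

## 2 NOTATION AND BACKGROUND

**Notation** Let $X$ be Euclidean covariates, $A\in\{0,1\}$ the treatment, and $S\in\{0,\dots,K-1\}$ the study, with $S=0$ the RCT. Let $Y>0$ and $C>0$ be the event and dropout times. Follow-up ends at $\tau<\infty$. We observe $(X,A,S)$ and
$$T=\min(Y,C,\tau),\qquad \Delta=\mathbf 1\{Y\le C,\ Y\le\tau\},\qquad \Delta^C=\mathbf 1\{C<Y,\ C\le \tau\}.$$

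Unless $X$ and $A$ are displayed, we work in one stratum $(X,A)=(x,a)$ in which every study has positive probability. Let $f_s$ and $g_s$ be the densities on $[0,\tau]$ of $P(T\in dt,\Delta=1\mid S=s)$ and $P(T\in dt,\Delta^C=1\mid S=s)$. They determine the observed law in study $s$. The unknown quantities are
$$F_s(t)=P(Y\le t\mid S=s),\qquad D_s(t)=P(C\le t<Y\mid S=s).$$
We write $f,g,F,D$ for the corresponding column vectors in $\mathbb R^K$.

**Treatment Effects** Define
$$\theta_s(x)=E[Y\wedge\tau\mid X=x,S=s,A=1]-E[Y\wedge\tau\mid X=x,S=s,A=0].\tag{1}$$
Suppose study $s$ is internally valid, meaning that unconfoundedness, consistency and treatment positivity hold. Then $\theta_s$ is its conditional average treatment effect (CATE) on the restricted mean. If both studies are internally valid and have the same CATE, then
$$H_0:\ \theta_0(X)=\theta_1(X)\quad\text{almost surely}.$$
This null allows baseline risks to differ.

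**Global Censoring** We add a positivity requirement and the existence of densities to the condition of Demirel et al. (2024).

**Assumption 1** (Global censoring with observable events)**.** In each stratum:

- $C\perp\!\!\!\perp S\mid Y$.
- $\pi(y):=P(C\ge y\mid Y=y)>0$ for $y\le\tau$.
- $Y$ has a density on $[0,\tau]$, and $C$ given $Y=y$ has a density $k(c\mid y)$ on $\{c<y,\ c\le\tau\}$.

Study-specific administrative censoring can be added without changing the identification results. It must be recorded as such, be independent of $(Y,C)$ given $(X,A,S)$, and exceed $\tau$ with positive probability. The cause-specific hazards then still determine $f$ and $g$.

## 3 IDENTIFICATION AND BENCHMARKING WITH GLOBAL CENSORING

### 3.1 Censoring Mechanisms of Finite Order

**Definition 1** (Order)**.** A *model of order $R$* is a law satisfying Assumption 1, together with a factorization
$$k(c\mid y)=u(c)^\top b(y),\qquad c<y,\ c\le\tau.\tag{2}$$
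Here $u$ and $b$ are $\mathbb R^R$-valued, $u$ is continuous, and $b(Y)$ is integrable in every study.

Neither factor is known. Zero coordinates are allowed, so order $R$ includes all lower orders. Three examples show the scope.

- *Independent censoring* has order one, with $b\equiv1$.
- *Dropout ahead of the event.* Suppose some patients leave at $Y-V$, when this is positive, for an independent lead time $V$. A phase-type lead time with $R$ phases gives $k(c\mid y)=\alpha^\top e^{G(y-c)}\gamma$ for an $R\times R$ matrix $G$. This has order $R$.
- *Hidden health states.* In the pooled population, let dropouts at time $c$ enter $R$ unobserved states with continuous densities $\alpha(c)$. Let them then move between states and fail at arbitrary continuous time-varying Markov rates. Write $\Pi(c)$ for the transition matrix among these states from time $0$ to $c$, and $m$ for the vector of event-time laws started at time $0$. For $c<y$,
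$$P(C\in dc,Y\in dy)=\alpha(c)^\top\Pi(c)^{-1}m(dy)\,dc,$$
which gives (2).

Put $v=b/\pi$ and $w=1/\pi-1$ on $[0,\tau]$, and $U(t)=\int_0^tu$. Let $B(t)$ be the $K\times R$ matrix with rows $B_s(t)=E[b(Y)^\top\mathbf 1\{Y>t\}\mid S=s]$.

**Lemma 1.** *In a model of order $R$ with $f$ and $v$ continuous,*
$$g=Bu,\qquad B'=-fv^\top,\tag{3}$$
$$w=v^\top U,\qquad D(t)=B(t)U(t)=\int_0^t(g-wf),\qquad F(t)=\int_0^t(1+w)f.\tag{4}$$

So the single function $w$ determines all $K$ survival curves. We call a model *smooth* if $f,u,v\in C^\infty[0,\tau]$. We call it *positive* if all entries of $f,u,v$ on $[0,\tau]$, all entries of $B(\tau)$, and all $P(T=\tau\mid S=s)$ are strictly positive.

### 3.2 One Trial and One Observational Study

Let $K=2$ and $R=1$. Order one says that the event hazard after dropout does not depend on when the patient left. This hazard is otherwise free, and need not resemble the hazard of patients who stay. Write $h(t)$ for its value in the pooled population.

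With $\omega_s=P(S=s)$, a bar denotes pooling, as in $\bar f=\omega_0f_0+\omega_1f_1$. Define two observable regressions of the study label:
$$p(t)=P(S=1\mid T=t,\Delta=1),\qquad q(t)=P(S=1\mid T=t,\Delta^C=1).$$
Set $p_1=p$ and $p_0=1-p$, and similarly for $q$.

**Theorem 1** (Closed-form identification)**.** *Consider the models of order one with $K=2$, $f$ and $v$ continuous, and $f_s,g_s>0$ on $[0,\tau]$. In each of them $h$ is continuous and*
$$q'(t)=h(t)\{q(t)-p(t)\},\tag{5}$$
$$P(S=s,Y>t)=P(S=s,T\ge t)+q_s(t)\,E\Big[\Delta^C\mathbf 1\{T\le t\}\,e^{-\int_T^th}\Big].\tag{6}$$
*If $q-p$ vanishes on no interval, both survival curves are identified on $[0,\tau]$ within this class. This holds whenever the ratio of the two densities of $Y$ is constant on no interval. If the model is positive and $q=p$ on some interval, neither curve is identified.*

The hazard of patients who are no longer followed is therefore $q'/(q-p)$. In this class the data also decide whether the Kaplan–Meier (KM) estimator is consistent.

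**Corollary 1.** *In the setting of Theorem 1, suppose $q-p$ vanishes on no interval. The KM limits equal the true survival curves on $[0,\tau)$ in both studies if and only if the observed dropout hazards $g_s(t)/P(T\ge t\mid S=s)$ agree there.*

**A Doubly-Robust Signal** We next construct an instance-wise signal for $\theta_s$. Let
$$\mu_{s,a}(X)=E[(\tau-Y)_+\mid X,S=s,A=a],\qquad e_{s,a}(X)=P(S=s,A=a\mid X),$$
so that $\theta_s=\mu_{s,0}-\mu_{s,1}$. Let $\rho=U/u$. The pair $(w,\rho)$ depends only on the censoring mechanism, and can be computed from Theorem 1 as $w=h\bar D/\bar f$ and $\rho=\bar D/\bar g$. All functions of time below also depend on $(X,a)$.

Take bounded working versions, marked by hats. We require $\hat e_{s,a}>0$, $\hat p\in C^1$, $\hat q$ continuous, and $\hat p\ne\hat q$ throughout $[0,\tau]$. Solve the linear equation
$$(\hat p-\hat q)N'+\hat p'N=\{(\tau-t)\hat p_s\}',\qquad N(\tau)=0,\tag{7}$$
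and put $\nu=-N'$. Define
$$\begin{aligned}\xi_{s,a}={}&\mathbf 1\{S=s\}\Delta\{1+\hat w(T)\}(\tau-T)\\&+\{\Delta^C-\Delta\hat w(T)\}\int_T^\tau\{S-\hat q(t)\}\nu(t)\,dt-\Delta^C\{S-\hat q(T)\}\nu(T)\hat\rho(T),\end{aligned}\tag{8}$$
$$\psi_{s,a}=\hat\mu_{s,a}+\frac{\mathbf 1\{A=a\}\big(\xi_{s,a}-\mathbf 1\{S=s\}\hat\mu_{s,a}\big)}{\hat e_{s,a}}.\tag{9}$$
Finally, set $\psi_s=\psi_{s,0}-\psi_{s,1}$ and $\psi=\psi_1-\psi_0$.

**Theorem 2** (Exact bias)**.** *If every stratum belongs to the class of Theorem 1, then*
$$E[\psi_{s,a}\mid X]-\mu_{s,a}=\frac{(\hat\mu_{s,a}-\mu_{s,a})(\hat e_{s,a}-e_{s,a})+P(A=a\mid X)\,\mathcal E}{\hat e_{s,a}},$$
*where*
$$\mathcal E=\int_0^\tau(\hat w-w)(\hat p-p)\{N-(2s-1)(\tau-t)\}\bar f\,dt+\int_0^\tau(\hat\rho-\rho)(\hat q-q)\,\nu\,\bar g\,dt.$$
*Hence $E[\psi_s\mid X]=\theta_s(X)$ if, in both arms, one member of each pair $(\mu,e)$, $(w,p)$ and $(\rho,q)$ is correct.*

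For inference, $\|\cdot\|$ denotes the norm of $L^2(P_X\otimes dt)$.

**Assumption 2** (Separation and nuisance rates)**.** The nuisances are fitted on an independent sample. The following hold for all $s,a$ and some $\eta>0$.

- Both the true and the fitted functions meet the requirements above (7), with $|p-q|\ge\eta$, $e\ge\eta$ and $|p|,|q|,|p'|,|w|,|\rho|,|\mu|\le1/\eta$. Also $\bar f,\bar g\le1/\eta$.
- The estimates of $p,p',q,w,\rho,\mu,e$ are consistent in $\|\cdot\|$.
- $\|\hat\mu-\mu\|\|\hat e-e\|+\|\hat w-w\|\|\hat p-p\|+\|\hat\rho-\rho\|\|\hat q-q\|=o_P(n^{-1/2})$.

Separation concerns only the observed law. Under global censoring, $p(t)=P(S=1\mid Y=t)$, while $q(t)$ averages $P(S=1\mid Y=y)$ over $y>t$. So $p\ne q$ whenever one study is healthier in the strict likelihood-ratio order.

We insert the signal into the kernel test of Muandet et al. (2020). Let $\kappa$ be a bounded continuous positive definite kernel with $\iint\kappa\,dm\,dm>0$ for every nonzero finite signed measure $m$.

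**Algorithm 1: Testing equality of treatment effects**

1. Fit the nuisances on an independent sample.
2. Compute the signal $\psi^{(i)}$ for each of $n$ i.i.d. patients from the pooled population.
3. Compute $M_n=n^{-1}\sum_{i,j}\psi^{(i)}\kappa(X_i,X_j)\psi^{(j)}$.
4. Form the same statistic with each $\psi^{(i)}$ multiplied by an independent standard normal variable. Reject if $M_n$ exceeds its conditional $1-\alpha$ quantile.

**Theorem 3** (Inference for effects)**.** *Suppose the conditions of Theorem 2 and Assumption 2 hold. Let a star denote a signal built from the true nuisances.*

*(a) $n^{-1/2}\sum_i\{\psi_s^{(i)}-E\theta_s(X)\}$ converges in law to $\mathcal N(0,\operatorname{Var}\psi_s^*)$.*

*(b) If $E(\psi^*)^2>0$, the rejection probability of Algorithm 1 tends to $\alpha$ under $H_0$, and to $1$ under every fixed alternative satisfying these conditions.*

This does not conflict with Proposition 2 of Demirel et al. (2024), since we use a different signal and add assumptions. Their test is valid when the outcome distributions coincide. Ours requires them to differ.

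### 3.3 The Number of Studies Needed

A vector function is *locally independent* if no nontrivial constant linear combination of its coordinates vanishes on an interval. Since $\pi$ is shared, $f$ is locally independent exactly when the $K$ densities of $Y$ are.

A smooth model is *nondegenerate* if $v$ is locally independent and $u(t),u'(t),u''(t),\dots$ span $\mathbb R^R$ at every $t$. This excludes hidden states that are redundant during part of follow-up. For analytic functions, each of these conditions is ordinary linear independence.

**Theorem 4** (The threshold is $2R$)**.** *Consider a smooth nondegenerate model of order $R$ with $f$ locally independent.*

*(a) If $K\ge2R$, every smooth model of order $R$ with the same $(f,g)$ has the same $F$ on $[0,\tau]$. It also has the same $k(c\mid y)$ for $c<y\le\tau$.*

*(b) If $K<2R$ and the model is positive, there is another smooth, nondegenerate, positive model of order $R$ with the same $(f,g)$ in which every $F_s$ is different on $[0,\tau]$.*

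Part (a) is global: the competing model need not be close to the true one. Part (b) applies to every model that meets its conditions. It also shows that no fixed number of studies suffices when the order is unrestricted.

*Proof Sketch.* Two models with the same data give a $K\times2R$ matrix $[B,\tilde B]$ with a null vector at every time. If the mechanisms differed near $c=y$, its column space would contain $f$ and would stop moving. That would trap $f$ in a space of dimension below $2R$. For (b), we append fictitious studies until there are $2R$, and perturb the dropout density of one of them. The perturbed data still come from a mechanism of order $R$. ∎

The order assumption has observable consequences. It forces $g,\dots,g^{(R)},f,\dots,f^{(R-1)}$ to span at most $2R$ dimensions, by (A.1). So a study beyond the first $2R$ can falsify it.

### 3.4 The Optimal Rate

Let $K=2R$, and define the observable determinant
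$$W=\det[g,g',\dots,g^{(R-1)},f,f',\dots,f^{(R-1)}].\tag{10}$$
For $R=1$, $W\ne0$ means $p\neq q$. Under the conditions of Theorem 4(a), $W$ is nonzero on a dense open set, by Lemma A.2 and (A.2).

Every smooth model of order $R$ satisfies
$$\det\Big[g,\dots,g^{(R-1)},f,\dots,f^{(R-2)},\ \int_0^t(g-wf)\Big]=0,\qquad 0\le t\le\tau,\tag{11}$$
where all derivatives are evaluated at $t$. Here and below, a list ending at order $-1$ is empty. Equation (11) is a *linear* Volterra equation for $w$ with observable coefficients. It has a unique continuous solution when $W$ has no zeros, as (A.6) shows.

Let $\mathcal P$ consist of the smooth models of order $R$ with $K=2R$, $\beta$-Hölder norms of $f$ and $g$ at most $L$, and $|W|\ge\eta$ on $[0,\tau]$. No quantitative bound is placed on the hidden factors.

**Theorem 5** (Minimax rate)**.** *Fix $R$, $\tau$ and $\beta>2R-1$, and take $L$ sufficiently large and $\eta>0$ sufficiently small. With $n$ independent patients from each study in a single stratum, for every $s$,*
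$$\inf_{\hat F_s}\ \sup_{\mathcal P}\ E\sup_{t\le\tau}|\hat F_s(t)-F_s(t)|\ \asymp\ \Big(\frac{\log n}{n}\Big)^{\frac{\beta-2R+2}{2\beta+1}}\qquad(n\to\infty).$$
*The upper bound holds for all $L$ and $\eta$. The lower bound holds already over positive models.*

## 4 A WORKED EXAMPLE

Let $Y$ be exponential with distinct rates $\lambda_s$. With probability $r_j>0$, a patient leaves an exponential lead time of rate $\gamma_j$ before the event, provided that time is after entry. Take the $\gamma_j$ distinct and $\sum_{j\le R}r_j<1$. Then
$$u_j(c)=e^{\gamma_jc},\qquad b_j(y)=r_j\gamma_je^{-\gamma_jy},$$
$$f_s(t)=\pi(t)\lambda_se^{-\lambda_st},\qquad B_{sj}(t)=\frac{r_j\gamma_j\lambda_s\,e^{-(\lambda_s+\gamma_j)t}}{\lambda_s+\gamma_j}.$$
The model is smooth, positive and nondegenerate, and $f$ is locally independent. By Theorem 4, it is identified among all smooth models of order $R$ exactly when $K\ge2R$.

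For $K=2R$, (A.2) shows that $W(t)$ is a nonzero multiple of the determinant with rows
$$\big((\lambda_s+\gamma_1)^{-1},\dots,(\lambda_s+\gamma_R)^{-1},1,\lambda_s,\dots,\lambda_s^{R-1}\big).$$
A null vector of this matrix gives a rational function with $2R$ distinct roots and a numerator of degree at most $2R-1$. That function is zero, and so is the vector, by uniqueness of partial fractions. Hence $W$ has no zeros.

For $R=1$, the odds of $q$ equal the odds of $p$ times $(\lambda_0+\gamma_1)/(\lambda_1+\gamma_1)$, so separation holds. The dropout hazards differ at $t=0$, so KM is inconsistent in at least one study. Exponential restricted means range over $(0,\tau)$, so the rates in the two arms can be chosen to satisfy $H_0$ while the studies differ in each arm.

## 5 RELATED WORK IN SURVIVAL ANALYSIS AND SYSTEMS THEORY

Global censoring makes $S$ a *shadow variable*. Identification with shadow variables usually rests on completeness or a parametric model (D'Haultfœuille, 2010; Wang et al., 2014; Miao and Tchetgen Tchetgen, 2016). Li et al. (2023) instead require the target to be representable through the shadow variable. A finite label cannot be complete for a continuous outcome. Here the observed dropout time and the restriction (2) take the place of completeness.

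Describing dependent censoring through the hazard after dropout goes back at least to Slud and Rubinstein (1983), who treat it as a sensitivity parameter. Lawless and Cook (2019) use multistate models and learn such hazards by tracing dropouts. The inversion of (5) is the classical recovery of a hazard from a truncated conditional mean (Kotz and Shanbhag, 1980). Our observation is that global censoring makes both ingredients of that inversion observable.

Other routes to identification use regression structure (Heckman and Honoré, 1989), parametric copulas and margins (Czado and Van Keilegom, 2023), or proxies (Ying, 2022). The closest nonparametric result we know is that of Tedesco (2026). It assumes an Archimedean copula and a covariate that changes censoring but not survival. In our setting, survival changes and the censoring mechanism stays fixed.

Equation (3) is a linear time-varying system. The link between separable kernels and finite-dimensional states is due to Kalman (1963), and rank conditions on derivatives appear in Silverman and Meadows (1967). Lemma A.3 adapts the standard realization of a scalar differential equation. Recovery from several inputs has been studied for discrete-time systems (Verhaegen and Yu, 1995) and for rank-structured matrices with chosen inputs (Halikias and Townsend, 2022). In Theorem 4 the inputs are given, the terminal state is unknown, and competing solutions must be probability laws.

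The product-form bias in Theorem 2 follows the pattern described by Rotnitzky et al. (2021). The sample-splitting argument in Theorem 3 is that of Chernozhukov et al. (2018).

## 6 CONCLUSION

For smooth nondegenerate models of order $R$ with locally independent event densities, $2R$ studies identify survival under global censoring. Fewer studies never identify a positive model. At order one, a separated RCT and OS can be compared on their treatment effects.

These conclusions rely on a shared mechanism and a known order, and they concern the follow-up window only. Theorem 3 gives no guarantee when $p$ and $q$ cross or nearly coincide. Theorem 5 shows that large orders are statistically expensive. We have not studied finite-sample performance.

# Appendix

## A PROOFS

### A.1 Lemma 1

The density of $Y$ in study $s$ is $f_s/\pi=(1+w)f_s$. This gives the formula for $F$, and also $B'=-fv^\top$. Integrating (2) over $y>c$ gives $g=Bu$. Integrating it over $c\le t<y$ gives $D=BU$. Integrating it over $c<y$ gives $1-\pi=U^\top b$, so $w=v^\top U$. Finally, $(BU)'=g-wf$ and $U(0)=0$. ∎

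We will also need a converse.

**Lemma A.1.** *Let $f,u,v$ be continuous with positive entries on $[0,\tau]$. Let $B$ and $g$ satisfy (3), with $B(\tau)$ entrywise positive and $\int_0^\tau(f_s+g_s)<1$ for all $s$. Then these functions come from a positive model of order $R$.*

*Proof.* On $[0,\tau]$ set $w=v^\top U$, $\pi=1/(1+w)$ and $b=\pi v$, and give $Y$ the density $(1+w)f_s$ in study $s$. Since $(BU)'=g-wf$, the remaining mass is
$$m_s=1-\int_0^\tau(f_s+g_s)+B_s(\tau)U(\tau)>B_s(\tau)U(\tau)>0.$$
Spread it uniformly on $(\tau+s,\tau+s+1]$, and set $b=B_s(\tau)^\top/m_s$ there.

The density (2) has total mass $1-\pi(y)$ for $y\le\tau$, and mass below one for larger $y$. Put the rest of the law of $C$ at infinity. This model has the given $f$, $v$ and $B(\tau)$. By (3), it has the given $B$ and $g$. ∎

### A.2 Theorem 1

Since $g_s=B_su>0$, we may take $u>0$ and $B_s>0$. A pooled patient who drops out at $c$ survives past $t\ge c$ with probability $\bar B(t)/\bar B(c)$. Hence
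$$h=-\bar B'/\bar B=v\bar f/\bar B,$$
which is continuous. Also $p=\omega_1f_1/\bar f$ and $q=\omega_1B_1/\bar B$. Differentiating,
$$q'=\frac{-\omega_1f_1v+q\bar fv}{\bar B}=h(q-p).$$
Next,
$$\omega_sD_s(t)=q_s(t)\bar B(t)U(t)=q_s(t)\int_0^t\bar g(c)\,\frac{\bar B(t)}{\bar B(c)}\,dc,$$
which gives (6).

If $q-p$ vanishes on no interval, (5) determines $h$ on a dense set, and hence everywhere. If $q=p$ on an interval, then $q'=0$ there. So $p$ is constant there, and so is the density ratio $f_1/f_0$.

For the last claim, suppose $q=p$ on an interval $I$, so that $B=(\bar B/\bar f)f$ on $I$. Take a nonconstant smooth $\chi$, close to $1$ in $C^1$, with $\chi'$ supported in $I$. Then
$$\tilde B=\chi B,\qquad\tilde u=u/\chi,\qquad\tilde v=\chi v-\chi'\bar B/\bar f$$
satisfy (3) with the same $f$ and $g$. Lemma A.1 gives a model with hazard $\tilde h=h-\chi'/\chi\ne h$. Because $\bar D'=\bar g-h\bar D$ and $\bar D(t)>0$ for $t>0$, the function $\bar D$ changes. So do both functions $D_s=q_s\bar D/\omega_s$, and hence both survival curves. ∎

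### A.3 Corollary 1

Let $H_s(t)=P(T\ge t\mid S=s)$, so $H'=-f-g$. The KM limit has hazard $f_s/H_s$, and the true hazard is $(1+w)f_s/(H_s+D_s)$. They agree exactly when $D_s=wH_s$. By (4), agreement in both studies on $(0,\tau)$ is equivalent to $B=vH$.

If $B=vH$, then $g_s/H_s=uv$ for both $s$.

Conversely, equal dropout hazards give $B=\chi H$ for a scalar $C^1$ function $\chi$. Differentiating,
$$(\chi-v)f=\chi'H-\chi g.$$
The right side is a multiple of $g$. The vectors $f$ and $g$ are linearly independent on the dense set where $p\ne q$. Thus $\chi=v$ on that set, and everywhere by continuity. ∎

### A.4 Theorem 2

Condition on $(X,A=a)$. Equation (7) implies
$$\int_y^\tau\{\hat p(y)-\hat q(t)\}\nu(t)\,dt=(\tau-y)\hat p_s(y),$$
because the two sides have the same derivative and vanish at $\tau$.

The first term of (8) has mean
$$\omega_s\mu_{s,a}+\int(\hat w-w)(\tau-y)p_s\bar f\,dy.$$

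By (4) and Section A.2,
$$E\big[\{S-\hat q(t)\}\{\Delta^C-\Delta w(T)\}\mathbf 1\{T\le t\}\big]=\omega_1D_1(t)-\hat q(t)\bar D(t)=\{q(t)-\hat q(t)\}\rho(t)\bar g(t).$$
Writing $\hat w=w+(\hat w-w)$ and using Fubini's theorem, the second term of (8) therefore has mean
$$\int(q-\hat q)\nu\rho\,\bar g\,dt-\int(\hat w-w)\{(\tau-y)\hat p_s+(p-\hat p)N\}\bar f\,dy.$$

The third term has mean $-\int(q-\hat q)\nu\hat\rho\,\bar g\,dt$.

Since $p_s-\hat p_s=(2s-1)(p-\hat p)$, the three means sum to $\omega_s\mu_{s,a}+\mathcal E$. Substitute this into (9) and use $P(A=a\mid X)\,\omega_s=e_{s,a}$. ∎

### A.5 Theorem 3

By Grönwall's inequality and Assumption 2, $N$ and $\nu$ are uniformly bounded. Let $d=|\hat p-p|+|\hat p'-p'|+|\hat q-q|$. Subtracting the true and fitted versions of (7), and applying Grönwall again, gives
$$\sup_t|N-N^*|\lesssim\int_0^\tau d(t)\,dt,\qquad|\nu-\nu^*|\lesssim d+\sup_t|N-N^*|.$$
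Since $\bar f$ and $\bar g$ are bounded, the signals are bounded and $\|\psi_s-\psi_s^*\|_{L^2(P)}=o_P(1)$.

Let $\Phi$ be a bounded measurable map from the covariate space into a separable Hilbert space. Given the fitting sample, consider
$$n^{-1/2}\sum_i\big(\psi_s^{(i)}-\psi_s^{*(i)}\big)\Phi(X_i).$$
Its total variance is $o_P(1)$. Its mean is $o_P(1)$ by Theorem 2, Cauchy–Schwarz and the product rates. So it is $o_P(1)$. Taking $\Phi=1$ and applying the central limit theorem proves (a).

For (b), take $\Phi(x)=\kappa(x,\cdot)$ in the reproducing kernel Hilbert space of $\kappa$. Then $M_n$ is the squared norm of $n^{-1/2}\sum_i\psi^{(i)}\Phi(X_i)$. Let $\Sigma=E[(\psi^*)^2\,\Phi\otimes\Phi]$, a nonzero trace-class operator with eigenvalues $\sigma_j$.

Under $H_0$, the Hilbert-space central limit theorem shows that $M_n$ converges in law to $\sum_j\sigma_jZ_j^2$, with $Z_j$ independent standard normal. This limit has a continuous distribution function, strictly increasing on $(0,\infty)$.

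Given the data, the multiplier statistic has the same form, with $\Sigma$ replaced by
$$\hat\Sigma=n^{-1}\sum_i(\psi^{(i)})^2\,\Phi(X_i)\otimes\Phi(X_i).$$
The law of large numbers and the $L^2$ convergence above give $\hat\Sigma\to\Sigma$ in trace norm, in probability. The ordered eigenvalues then converge in $\ell^1$, so the critical value converges to the quantile of the limit. This proves the level.

Under an alternative, the critical value still converges, while $M_n/n$ tends to the squared norm of $E[(\theta_1-\theta_0)(X)\Phi(X)]$. That norm is positive by the condition on $\kappa$. ∎

### A.6 Theorem 4

A *system* on an interval is a smooth tuple $(f,u,v,B)$ with $B'=-fv^\top$. We set $g=Bu$ and impose no sign conditions. By induction,
$$g^{(j)}-Bu^{(j)}\in\operatorname{span}(f,\dots,f^{(j-1)}).\tag{A.1}$$
For $K=2R$, column operations then give
$$W=\det[B,f,\dots,f^{(R-1)}]\cdot\operatorname{Wr}(u),\qquad\operatorname{Wr}(u):=\det[u,\dots,u^{(R-1)}].\tag{A.2}$$

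**Lemma A.2.** *Let $f$ be a locally independent $\mathbb R^K$-valued function on an interval, and let all functions below be smooth.*

*(i) If $Z'=ZM$ and $f\in\operatorname{col}Z$ throughout the interval, then $Z$ has rank $K$.*

*(ii) Let $Z$ have at most $K$ columns, with $Z'=-f\varphi^\top$ and $Z\alpha\equiv0$. Then $Z\alpha^{(j)}\equiv0$ and $\varphi^\top\alpha^{(j)}\equiv0$ for all $j\ge0$.*

*(iii) $\operatorname{Wr}(f)\ne0$ on a dense open set.*

*(iv) In a system with $v$ locally independent, let $j\ge0$ and $R+j\le K$. Then $Z_j=[B,f,\dots,f^{(j-1)}]$ has full column rank on a dense open set.*

*Proof.* (i) If $\ell^\top Z$ vanishes at one point, it vanishes everywhere, by uniqueness for linear differential equations. So $\operatorname{col}Z$ is constant. It contains every value of $f$, so it equals $\mathbb R^K$.

(ii) Differentiating $Z\alpha=0$ gives $Z\alpha'=(\varphi^\top\alpha)f$. Suppose $\varphi^\top\alpha\ne0$ on a subinterval. There $f=Z\gamma$ for a smooth $\gamma$, so $Z'=-Z\gamma\varphi^\top$. By (i), $Z$ has rank $K$. This is impossible, since $Z$ has at most $K$ columns and the nonzero null vector $\alpha$. Hence $\varphi^\top\alpha\equiv0$ and $Z\alpha'\equiv0$. Now iterate.

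(iii) The function $f$ is nonzero on a dense open set. Suppose that, for some $1\le j<K$, the matrix $Z=[f,\dots,f^{(j-1)}]$ has full rank on a subinterval and $f^{(j)}\in\operatorname{col}Z$ throughout it. Then $Z'=ZM$ with $M$ smooth, contradicting (i). The claim follows by induction on $j$.

(iv) Suppose $B$ is rank deficient on an interval. On a subinterval its rank is constant, so $\ker B$ has a smooth basis matrix $\Gamma$. By (ii), $B\Gamma'=0$ and $v^\top\Gamma=0$. The first identity gives $\Gamma'=\Gamma M$, so $\operatorname{col}\Gamma$ is constant, as in (i). The second then contradicts local independence of $v$. This proves the case $j=0$.

For the induction step, let $R+j<K$. Suppose $Z_j$ has full rank on a subinterval and $f^{(j)}\in\operatorname{col}Z_j$ throughout it. Then $f\in\operatorname{col}Z_j$ and $Z_j'=Z_jM$, contradicting (i). ∎

**Proof of part (a).** Mark the second model by tildes. Apply Lemma A.2(ii) with $Z=[B,\tilde B]$, $\alpha=(u,-\tilde u)$ and $\varphi=(v,\tilde v)$. This is allowed because $2R\le K$. For all $j\ge0$,
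$$Bu^{(j)}=\tilde B\tilde u^{(j)},\qquad v^\top u^{(j)}=\tilde v^\top\tilde u^{(j)}.\tag{A.3}$$

Near any point of $[0,\tau]$, nondegeneracy lets us choose $j_1,\dots,j_R$ so that
$$Q=[\tilde u^{(j_1)},\dots,\tilde u^{(j_R)}]\,[u^{(j_1)},\dots,u^{(j_R)}]^{-1}$$
is defined and smooth. By (A.3), $B=\tilde BQ$ and $v^\top=\tilde v^\top Q$.

By Lemma A.2(iv), $B$ has rank $R$ on a dense set, and hence so does $\tilde B$. On that set, (A.3) gives $\tilde u^{(j)}=Qu^{(j)}$ for all $j$. These identities extend to the whole neighborhood by continuity. Differentiating them gives $Q'u^{(j)}=0$ for all $j$, so $Q'=0$.

The identities determine $Q$ uniquely at each point, so the local definitions agree on overlaps. Thus $Q$ is one constant matrix on $[0,\tau]$, and
$$v(y)^\top u(c)=\tilde v(y)^\top Qu(c)=\tilde v(y)^\top\tilde u(c)\qquad\text{for all }c,y\in[0,\tau].$$
By (4), $w$ and $F$ agree in the two models. So does $k(c\mid y)=v(y)^\top u(c)/\{1+w(y)\}$. ∎

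Part (b) uses the fact that, with $2R$ studies, small changes of $g$ stay within order $R$.

**Lemma A.3.** *Take a system on $J=[t_0,t_1]$ with $K=2R$, $f$ locally independent, and $W\ne0$ throughout $J$. Let $\zeta:J\to\mathbb R^{2R}$ be smooth, supported in the interior, and sufficiently small in $C^{2R-1}$. Then there is a system $(f,\tilde u,\tilde v,\tilde B)$ with $\tilde g=g+\zeta$ such that:*

1. *$(\tilde u,\tilde v,\tilde B)=(u,v,B)$ to the left of the support of $\zeta$.*
2. *$(\tilde u,\tilde v,\tilde B)=(Qu,Q^{-\top}v,BQ^{-1})$ to its right, for a constant invertible $Q$.*
3. *As $\|\zeta\|_{C^{2R-1}}\to0$, we have $Q\to I$ and $(\tilde u,\tilde v,\tilde B)\to(u,v,B)$ uniformly. If $\zeta\to0$ in $C^\infty$, the convergence holds in $C^\infty$.*

*Proof.* For small $\zeta$, the determinant (10) formed from $(f,\tilde g)$ has no zeros. So there are unique smooth scalar functions $\ell_j,m_j$ with
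$$\mathcal L\tilde g:=\tilde g^{(R)}+\sum_{j<R}\ell_j\tilde g^{(j)}=\sum_{j<R}m_jf^{(j)}=:\mathcal Mf.$$
Outside the support of $\zeta$, (A.1) shows that $B\,\mathcal Lu$ lies in the span of $f,\dots,f^{(R-1)}$. By (A.2), $\mathcal Lu=0$ there.

Let $\tilde u$ solve $\mathcal L\tilde u=0$ with the initial data of $u$ at $t_0$. Its Wronskian is nonzero at $t_0$ by (A.2), and hence on $J$. Define $z:J\to\mathbb R^R$ by
$$z^\top\tilde u^{(j)}=0\quad(j\le R-2),\qquad z^\top\tilde u^{(R-1)}=1.$$
Differentiating the first relations gives $(z^{(i)})^\top\tilde u^{(j)}=0$ for $i+j\le R-2$.

By variation of constants, there is a constant matrix $B_0$ with
$$\tilde g(t)=\Big\{B_0+\int_{t_0}^t(\mathcal Mf)z^\top\Big\}\tilde u(t).$$
Integrate by parts to remove all derivatives from $f$. The boundary terms at $t$ involve only $z,\dots,z^{(R-2)}$, so they annihilate $\tilde u(t)$. Those at $t_0$ are constant. Hence $\tilde g=\tilde B\tilde u$ for a matrix $\tilde B$ with $\tilde B'=-f\tilde v^\top$, where
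$$\tilde v=-\sum_{j<R}(-1)^j(m_jz)^{(j)}.$$

On any subinterval, $(f,g,u)$ determine $(v,B)$. Indeed, for two solutions, apply Lemma A.2(ii) to the difference of their matrices $B$ with $\alpha=u$, and use $\operatorname{Wr}(u)\ne0$. To the left of the support, $\tilde u=u$. To its right, $u$ and $\tilde u$ are fundamental systems of the same equation, so $\tilde u=Qu$. Claims 1 and 2 follow. The same uniqueness shows that $\zeta=0$ returns the original system.

As $\zeta\to0$ in $C^{2R-1}$, Cramer's rule shows that $\ell_j$ and $m_j$ converge in $C^{R-1}$. So $\tilde u$ converges in $C^{2R-1}$, $z$ converges in $C^R$, and $\tilde v$ converges uniformly. Since $\tilde B(t_0)=B(t_0)$, claim 3 follows. The same argument applies to all higher derivatives. ∎

**Proof of part (b).** By Lemma A.2(iii), choose $t_*\in(0,\tau)$ with $\operatorname{Wr}(f)(t_*)\ne0$. Append to $f$ the coordinates $(t-t_*)^j$ for $K\le j<2R$. The enlarged Wronskian matrix is block triangular and invertible at $t_*$. So the enlarged $f$ is locally independent near $t_*$. Append rows to $B$ by integrating $B'=-fv^\top$.

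By Lemma A.2(iii), (iv) and (A.2), there is a nearby interval $J=[t_0,t_1]$ on which:

- $W\ne0$ and $\operatorname{Wr}(v)\ne0$;
- the first $2R-1$ rows of $B$ have rank $R$.

Let $\mathbf e$ be the last coordinate vector of $\mathbb R^{2R}$. Apply Lemma A.3 with $\zeta=\varepsilon\chi\mathbf e$, where $\chi$ is a smooth bump inside $J$ with integral one. Keep the first $K$ rows, and extend the new system to $[0,\tau]$ using claims 1 and 2. These rows have the original $f$ and $g$, because $K<2R$.

For small $\varepsilon>0$, Lemma A.1 turns this system into a smooth positive model. It is nondegenerate: on $J$ the Wronskians of $\tilde u$ and $\tilde v$ remain nonzero, and outside $J$ the factors change by constant invertible matrices.

Suppose $\tilde w=w$. In the enlarged systems, $BU$ and $\tilde B\tilde U$ agree at $t_0$ and have derivatives $g-wf$ and $g+\zeta-wf$. So their difference at $t_1$ is $\varepsilon\mathbf e$. Both lie in $\operatorname{col}B(t_1)$, by claim 2. Hence $B(t_1)\gamma=\mathbf e$ for some $\gamma$. The first $2R-1$ rows force $\gamma=0$, a contradiction.

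Therefore $\tilde w\ne w$. Since $f_s>0$, (4) shows that every $F_s$ changes. ∎

### A.7 Theorem 5

**The Volterra equation.** By (A.1) and $D=BU$, all $2R$ columns in (11) lie in $\operatorname{col}[B,f,\dots,f^{(R-2)}]$. That space has dimension at most $2R-1$, which proves (11).

Define $\sigma(t)\in\mathbb R^{2R}$ by
$$\sigma^\top z=\det[g,\dots,g^{(R-1)},f,\dots,f^{(R-2)},z]\qquad(z\in\mathbb R^{2R}).$$
Then $\sigma^\top D=0$, $\sigma^\top f^{(j)}=0$ for $j\le R-2$, and $\sigma^\top f^{(R-1)}=W$. Differentiating the middle identities gives
$$(\sigma^{(i)})^\top f=0\quad(i\le R-2),\qquad(\sigma^{(R-1)})^\top f=(-1)^{R-1}W.\tag{A.4}$$

Put $m=\sigma^{(R-1)}$ and $\phi=(\sigma^\top\int_0^tg)^{(R-1)}$. Differentiate $\sigma^\top D=0$ first $R-1$ times and then once more, using (A.4):
$$m(t)^\top\int_0^tfw=\phi(t),\tag{A.5}$$
$$(-1)^{R-1}W(t)w(t)+m'(t)^\top\int_0^tfw=\phi'(t).\tag{A.6}$$
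The functions $m$ and $\phi$ are polynomials in $\int_0^t g$ and in derivatives of $f$ and $g$ of order at most $2R-2$. Since $\beta>2R-1$, the coefficients of (A.6) are uniformly bounded over $\mathcal P$. As $|W|\ge\eta$, Grönwall's inequality bounds $w$ uniformly over $\mathcal P$.

**Stability.** Take two models in $\mathcal P$. Let $d$ be the $C^{2R-2}$ distance between their pairs $(f,g)$, and let $\Omega(t)=\int_0^t(w-\tilde w)$. Subtracting the two versions of (A.5),
$$m^\top\!\int_0^tf(w-\tilde w)=\phi-\tilde\phi+(\tilde m-m)^\top\!\int_0^t\tilde f\tilde w+m^\top\!\int_0^t(\tilde f-f)\tilde w=O(d).$$
Integrating by parts, the left side equals $(-1)^{R-1}W\Omega-m^\top\int_0^tf'\Omega$. Grönwall's inequality gives $\Omega=O(d)$. Hence, uniformly over $\mathcal P$ and $t$,
$$F-\tilde F=\int_0^t(f-\tilde f)(1+\tilde w)+f\Omega-\int_0^tf'\Omega=O(d).\tag{A.7}$$

**Upper bound.** Split $[0,\tau]$ into equal bins of width $\delta\asymp(\log n/n)^{1/(2\beta+1)}$. Estimate each $f_s$ and $g_s$ by projecting its empirical measure onto polynomials of degree $\lceil\beta\rceil-1$ in each bin.

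The $j$th derivative has bias $O(\delta^{\beta-j})$ by Taylor's theorem. Bernstein's inequality for the $O(1/\delta)$ coefficients bounds its expected uniform stochastic error by $O(\delta^{-j}\sqrt{\log n/(n\delta)})$. So the expected error in the binwise $C^{2R-2}$ norm is $O(\delta^{\beta-2R+2})$.

Fix a countable subset of $\mathcal P$ whose pairs $(f,g)$ are dense in $C^{2R-2}$ among those of $\mathcal P$. Choose a member whose distance to the estimate is within $1/n$ of the infimum, and report its $F_s$. The triangle inequality and (A.7) give the upper bound.

**Lower bound.** Start from the model of Section 4. For large $L$ and small $\eta$, it has Hölder norms at most $L/2$ and $|W|\ge2\eta$.

The function $U$ is locally independent, so $\operatorname{Wr}(U)\ne0$ at some interior point. At that point, (A.1) and (A.2) show that the $2R-1$ vectors $g,\dots,g^{(R-2)},f,\dots,f^{(R-2)},D$ are linearly independent. We can thus choose a unit vector $\mathbf e$ and a compact interval $I\subset(0,\tau)$ on which
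$$\Lambda:=\det[g,\dots,g^{(R-2)},\mathbf e,f,\dots,f^{(R-2)},D]\ne0.$$

Fix a nonzero smooth $\chi$, supported in $(0,1)$, with integral zero. Place $M\asymp1/\delta$ disjoint intervals $I_i=[t_i,t_i+\delta]$ in $I$, in increasing order, and set
$$\zeta_i(t)=\varepsilon\delta^\beta\chi\{(t-t_i)/\delta\}\,\mathbf e.$$
These functions have $\beta$-Hölder norm $O(\varepsilon)$ and tend to zero in $C^{2R-1}$, uniformly in $i$. For small fixed $\varepsilon$ and large $n$, Lemmas A.3 and A.1, applied on $[0,\tau]$, give positive models in $\mathcal P$ with observed densities $(f,g+\zeta_i)$.

Mark model $i$ by tildes, and put $\Xi=\tilde F_s-F_s$, which vanishes on $[0,t_i]$. Equation (11) for the two models gives
$$(\tilde\sigma-\sigma)^\top\tilde D=-\sigma^\top(\tilde D-D).\tag{A.8}$$
We evaluate both sides on $I_i$. By multilinearity and the uniform convergence $\tilde D\to D$, the left side is
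$$\varepsilon\delta^{\beta-R+1}\big[\chi^{(R-1)}\{(t-t_i)/\delta\}\Lambda(t)+o(1)\big].$$
By (4), the right side is
$$\int_{t_i}^t\varphi_t(y)\,d\Xi(y)+O(\varepsilon\delta^{\beta+1}),\qquad\varphi_t(y):=\frac{\sigma(t)^\top f(y)}{f_s(y)}.$$
The derivatives of $\varphi_t$ of orders $0,\dots,R-2$ vanish at $y=t$. Therefore $|\varphi_t(t)|+\int_{t_i}^t|\varphi_t'|=O(\delta^{R-1})$. Integrating by parts bounds the integral by $O(\delta^{R-1})\sup_{I_i}|\Xi|$.

Comparing the two sides at a point where $|\chi^{(R-1)}|$ is largest gives
$$\sup_{I_i}|\Xi|\gtrsim\varepsilon\delta^{\beta-2R+2},$$
uniformly in $i$. For $j>i$, model $j$ has the original $F_s$ on $I_i$. So the $M+1$ curves, including the original one, are pairwise separated by this amount.

Since $\int\zeta_i=0$ and each $g_s$ is bounded away from zero, the Kullback–Leibler divergence of the full sample under model $i$ from the original model is $O(n\varepsilon^2\delta^{2\beta+1})=O(\varepsilon^2\log n)$. For small $\varepsilon$, this is at most $(\log M)/10$.

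Theorem 2.5 of Tsybakov (2009) now applies. It states that if $M+1\ge3$ parameters are pairwise at distance at least $2r$, and the average divergence from the base law is at most $(\log M)/10$, then every estimator errs by at least $r$ under one of them with probability bounded away from zero. Taking $r\asymp\delta^{\beta-2R+2}$ completes the proof. ∎
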